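# On the largest step-sizes that keep SGD and its momentum variant bounded on ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight decay makes the logistic loss of a ReLU network dissipative, and dissipativity keeps stochastic gradient descent bounded if the step-size is at most a multiple of the weight decay $\lambda$. For smooth losses this restriction is an artifact of the analysis. We show that it is necessary for two-layer ReLU networks, and determine its dependence on the momentum parameter $\beta$. When the data are visited cyclically, the largest step-size that guarantees boundedness is $(2+o(1))\lambda(1-\beta)/(1+\beta)$ as $\lambda\to0$. When they are sampled independently, it lies between two absolute multiples of $\lambda$, whatever the value of $\beta$. The lower bounds use two neurons in the plane. Under independent sampling, exponential growth occurs from an open cone of initial points that does not depend on the step-size, including points of small norm. If weight decay is replaced by an $\ell_1$ penalty, no cap on the step-size guarantees boundedness.

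## 1 Introduction

We study the training problem for a two-layer ReLU classifier with weight decay,

$$
\min_x\ f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\log\big(1+e^{-m_i(x)}\big)+\frac\lambda2\|x\|^2. \tag{1}
$$

The vector $x=(w_j,a_j)_j$ holds the weights of both layers, and $m_i(x)=y_i\sum_j a_j\langle w_j,\xi_i\rangle_+$ is the margin of the sample $(\xi_i,y_i)$. Given a stochastic gradient $g_k$, a step-size $\eta>0$ and $\beta\in[0,1)$, SGD with momentum iterates

$$
v_{k+1}=\beta v_k+(1-\beta)g_k,\qquad x_{k+1}=x_k-\eta v_{k+1},\qquad v_1=0. \tag{2}
$$

Plain SGD is the case $\beta=0$. We ask how large $\eta$ can be if the iterates are to stay bounded for every dataset and initial point.

**Motivation.** Wang and Johansson [11] study boundedness under the dissipativity condition $\langle x-x^*,\nabla f(x)\rangle\ge\theta_1\|x-x^*\|^2-\theta_2$. They require $\eta=O(\theta_1/L^2)$, where $L$ bounds the smoothness or the growth of the gradient. With momentum they also require $\eta=O((1-\beta)^2/L)$ as $\beta\to1$. Problem (1) is one of their main examples, and there $\theta_1$ is of order $\lambda$. Since step-sizes in practice are far larger than the weight decay, one would like to remove both restrictions. For smooth functions the first is easily removed (Remark 1). It is natural to expect the same for (1), since the logistic loss is convex and Lipschitz.

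**Related work.** For separable logistic regression, gradient descent minimizes the loss at every constant step-size [12]. Under separability and conditions on the activation, large step-sizes are also harmless for two-layer networks with fixed outer weights, both for gradient descent [4] and for SGD [6]. Tyurin [9] trains both layers of a model without an activation. He shows that at large norm the method becomes a "quadratic perceptron", and analyzes it on two nearby samples with opposite labels. We use both ideas, but to prove divergence rather than fast separation.

On the negative side, Guille-Escuret et al. [8] show that the step-size $\theta_1/L^2$ is optimal over all functions satisfying a restricted secant inequality and a linear gradient bound. Their hard instances are built by interpolation and are not network losses. Banman et al. [2] show that dependent sampling can destabilize momentum in linear regression through resonance. None of these works determines a boundedness threshold for (1).

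**Contributions.** We prove matching upper and lower bounds on the admissible step-size.

- Under cyclic sampling, the threshold is asymptotically $2\lambda(1-\beta)/(1+\beta)$, including the constant (Theorems 3.1 and 3.2).
- Under unbiased sampling, $\eta\le\lambda/18$ suffices for every $\beta$, although $f$ is not smooth (Theorem 3.3). The second restriction in [11] can therefore be dropped for these networks.
- The first restriction cannot be dropped. With independent sampling and any $\beta$, the iterates can grow exponentially once $\eta/\lambda$ exceeds an absolute constant (Theorem 3.4).
- For $\ell_1$-regularized networks, which [11] lists as an application of generalized dissipativity, divergence occurs at arbitrarily small step-sizes for every penalty weight (Theorem 4.1).

## 2 Preliminaries

**Assumption 1.** The data satisfy $\|\xi_i\|\le1$ and $y_i\in\{-1,1\}$. The input dimension, the width and $n$ are arbitrary. Gradients are computed by the chain rule, with $\mathbf 1_{t\ge0}$ as the derivative of $t_+$. Each $g_k$ is the average of $\nabla f_i(x_k)$ over a nonempty batch.

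Sampling is *cyclic* if $g_k=\nabla f_i(x_k)$ with $i\equiv k\pmod n$. It is *independent* if a single index $i$ is drawn uniformly and independently at each step.

**Definition 1 (Safe step-size).** Let $\eta_{\rm cyc}(\lambda,\beta)$ be the supremum of all $\bar\eta$ such that, under cyclic sampling, $\sup_k\|x_k\|<\infty$ for every $\eta\le\bar\eta$, every instance of Assumption 1 and every $x_1$. Define $\eta_{\rm iid}(\lambda,\beta)$ in the same way for independent sampling, with the requirement $\sup_k\mathbb E\|x_k\|^2<\infty$.

Put $\ell(t)=1/(1+e^t)$, so that $\nabla f_i=\lambda x-\ell(m_i)\nabla m_i$. We have $\|\nabla m_i\|\le\|x\|$, $\langle x,\nabla m_i\rangle=2m_i$ and $2t\ell(t)\le1$. Hence

$$
\langle x_k,g_k\rangle\ge\lambda\|x_k\|^2-1,\qquad \|g_k-\lambda x_k\|\le\|x_k\|. \tag{3}
$$

For $0<\lambda\le1$ we also have $\frac\lambda2\|x\|^2\le f(x)\le\log2+\|x\|^2$. Boundedness of the squared norms and of the function values are therefore equivalent.

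**Notations.** We write $t_\pm=\max\{\pm t,0\}$, $\Delta u_k=u_{k+1}-u_k$ and $x_0=x_1$. The symbol $\mathbb E_k$ denotes expectation given everything before the $k$-th batch is drawn. As in [7, 11], we use the look-ahead point $\tilde x_k=x_k+\eta d_k$, where $d_k=-\frac{\beta}{1-\beta}v_k$. It satisfies

$$
\tilde x_{k+1}=\tilde x_k-\eta g_k,\qquad d_{k+1}=\beta(d_k-g_k),\qquad x_{k+1}=\beta x_k+(1-\beta)\tilde x_{k+1}. \tag{4}
$$

## 3 ReLU Networks with a Quadratic Regularizer

We first recall why smooth functions cannot show that the dependence on $\theta_1$ is needed.

**Remark 1.** Let $f$ be $L$-smooth and dissipative, and let the oracle be unbiased with variance at most $\rho\|\nabla f\|^2+\sigma^2$. Far from $x^*$ we have $\|\nabla f(x)\|\ge\theta_1\|x-x^*\|/2$. Thus $\|\nabla f\|^2\ge c(f-f^*)-C$ everywhere, for some $c,C>0$. The standard descent lemma then bounds $\mathbb Ef(x_k)$ along SGD for every $\eta<2/((1+\rho)L)$, however small $\theta_1$ is.

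### 3.1 Uniform Boundedness Under Cyclic Sampling

Our first result uses only (3) and holds on every trajectory. It is proved in Appendix A.

**Theorem 3.1 (Arbitrary batches).** *Let Assumption 1 hold and $0<\lambda\le1$. If*

$$
\eta<\frac{1-\beta}{1+\beta}\cdot\frac{2\lambda}{1+\lambda^2},
$$

*then $\sup_k\|x_k\|$ is bounded by a constant depending only on $\eta,\beta,\lambda$ and $\|x_1\|$.*

The next theorem, proved in Appendix B, shows that two neurons already exhaust this bound.

**Theorem 3.2 (Divergence under cyclic sampling).** *Fix $\beta\in[0,1)$ and $\varepsilon\in(0,1)$. There are $n$ and $c,\eta_0>0$ such that, for every $\eta\le\eta_0$, some dataset of $n$ points in the unit disc has the following property. Whenever*

$$
0\le\lambda\le(1-\varepsilon)\frac{1+\beta}{2(1-\beta)}\,\eta,
$$

*the two-neuron network has a nonempty open set of initial points from which cyclic sampling gives $\|x_k\|\ge e^{c\eta^2k}$ and $f(x_k)\ge e^{c\eta^2k}$ for all $k$. Consequently,*

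$$
\lim_{\lambda\to0}\frac{\eta_{\rm cyc}(\lambda,\beta)}{\lambda}=\frac{2(1-\beta)}{1+\beta}.
$$

To see the mechanism, consider a step on a sample with margin $m$. By (4),

$$
\Delta\|\tilde x_k\|^2=-2\eta\lambda\|x_k\|^2+4\eta\,m\ell(m)+\eta^2\big(\|g_k\|^2-2\langle d_k,g_k\rangle\big). \tag{5}
$$

If the two neurons nearly cancel, a sample can be barely misclassified and still have a gradient of norm almost $\|x_k\|$. The middle term is then negligible. If consecutive gradients also agree, the last term is close to $\eta^2\frac{1+\beta}{1-\beta}\|x_k\|^2$. The construction sustains this situation forever with finitely many samples.

### 3.2 Uniform Boundedness Under Independent Sampling

With unbiased gradients, the factor $1-\beta$ disappears.

**Theorem 3.3 (Unbiased batches).** *Let Assumption 1 hold, $0<\lambda\le1$ and $\mathbb E_kg_k=\nabla f(x_k)$. For every $\beta\in[0,1)$ and $\eta\le\lambda/18$, the sequences $\mathbb E\|x_k\|^2$ and $\mathbb Ef(x_k)$ are bounded.*

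The momentum analysis in [11] compares $f(x_{k-1})$ with its linearization at $x_k$ by using smoothness. At a ReLU kink, the error of this comparison is of first order in the step. In Appendix A we sum these errors by parts, which replaces the velocity $v_k$ by its increment $(1-\beta)(g_k-v_k)$. This cancels the factor $1/(1-\beta)$ introduced by momentum.

Theorem 3.3 is optimal up to an absolute constant.

**Theorem 3.4 (Divergence under independent sampling).** *There is an absolute constant $c>0$ with the following property. For every $\beta\in[0,1)$ there are an integer $n$ and a nonempty open cone $\mathcal C\subset\mathbb R^6$ of two-neuron networks such that, for every $r>0$ and $\eta\le\eta_0(\beta,r)$, some dataset of $n$ points in the unit disc satisfies the following. If $0\le\lambda\le c\eta$, $x_1\in\mathcal C$ and $\|x_1\|\ge r$, then under independent sampling, for every $k$,*

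$$
\mathbb P\Big(\|x_j\|^2\ge\tfrac12\|x_1\|^2e^{c\eta^2j}\ \text{ for all }j\le k\Big)\ge\big(1-e^{-\eta^{-1/4}}\big)^k,
\qquad
\mathbb E\|x_k\|\ge\tfrac12\|x_1\|e^{c\eta^2k/4}. \tag{6}
$$

*Consequently, $\lambda/18\le\eta_{\rm iid}(\lambda,\beta)\le\lambda/c$ for all $0<\lambda\le\lambda_0(\beta)$.*

The growth in (6) holds with high probability for a number of steps that is exponential in a power of $1/\eta$. It does not require a large initial point. A centered isotropic Gaussian initialization of any fixed variance meets the hypotheses with a probability that does not depend on $\eta$.

The proof is in Appendix C. The order of the samples can no longer be prescribed, so we give their margins an exponentially increasing density. Most misclassified samples are then barely misclassified, and sampling noise supplies the last term of (5). The main difficulty is to obtain a growth rate that does not vanish as $\beta\to1$. The effect is a noise-induced drift on the time scale $\eta^{-2}$, as in [3], but here the drift leads to infinity.

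## 4 ReLU Networks with a Regularizer Growing Slower than Quadratic

Now replace $\frac\lambda2\|x\|^2$ in (1) by $\lambda\|x\|_1$, and the term $\lambda x$ in the gradient by $\lambda\operatorname{sign}(x)$. Then $\langle x,\nabla f(x)\rangle\ge\lambda\|x\|-1$. For this reason, [11] lists the problem as an example of generalized dissipativity with exponent $p=1$. The boundedness statements there also assume that the gradient grows at most like $\|x\|^{p/2}$, whereas here it grows linearly. The next result shows that they cannot be extended to cover the example.

**Theorem 4.1 ($\ell_1$ regularizer).** *Fix $\beta\in[0,1)$ and let $\eta$ be sufficiently small in terms of $\beta$. Take the dataset and the cone of Theorem 3.4. For every $\lambda>0$ and every $x_1\in\mathcal C$ with $\|x_1\|\ge\max\{1,\lambda/\eta^2\}$, the iterates for the $\ell_1$-regularized problem satisfy (6) under independent sampling. In particular, $\mathbb Ef(x_k)$ grows exponentially.*

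## 5 Conclusion

For two-layer ReLU classifiers, a step-size proportional to the weight decay is the most that a boundedness theorem valid for all datasets can allow. Momentum lowers the threshold by the factor $(1-\beta)/(1+\beta)$ under cyclic sampling, and changes it by at most a constant factor under independent sampling. An $\ell_1$ penalty gives no positive threshold.

These are worst-case statements. Our datasets depend on $\eta$ and contain oppositely labelled points at distance $O(\eta)$. The constant in Theorem 3.4 is extremely small, and we have not determined the sharp constant for independent sampling. Random reshuffling is covered by Theorem 3.1, but its exact threshold is not settled here.

## References

[1] F. Alvarez and H. Attouch. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Analysis*, 9:3–11, 2001.

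[2] K. Banman, L. Peet-Pare, N. Hegde, A. Fyshe, and M. White. Resonance in weight space: Covariate shift can drive divergence of SGD with momentum. arXiv:2203.11992, 2022.

[3] G. Blanc, N. Gupta, G. Valiant, and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*, 2020.

[4] Y. Cai, J. Wu, S. Mei, M. Lindsey, and P. L. Bartlett. Large stepsize gradient descent for non-homogeneous two-layer networks: Margin improvement and fast optimization. arXiv:2406.08654, 2024.

[5] S. S. Du, W. Hu, and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.

[6] K. Emmanouilidis, L. MacDonald, S. Tarmoun, and R. Vidal. Convergence of large-stepsize SGD for the cross-entropy loss via stochastic Lyapunov stability. arXiv:2606.30930, 2026.

[7] E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson. Global convergence of the heavy-ball method for convex optimization. *European Control Conference*, 2015.

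[8] C. Guille-Escuret, A. Ibrahim, B. Goujaud, and I. Mitliagkas. Gradient descent is optimal under lower restricted secant inequality and upper error bound. arXiv:2203.00342, 2022.

[9] A. Tyurin. Gradient descent as a perceptron algorithm: Understanding dynamics and implicit acceleration. arXiv:2512.11587, 2025.

[10] L. Veselý and L. Zajíček. Delta-convex mappings between Banach spaces and applications. *Dissertationes Mathematicae*, 289, 1989.

[11] X. Wang and M. Johansson. On uniform boundedness properties of SGD and its momentum variants. arXiv:2201.10245, 2022.

[12] J. Wu, V. Braverman, and J. D. Lee. Implicit bias of gradient descent for logistic regression at the edge of stability. *NeurIPS*, 2023.

## A Supplementary Material for the Boundedness Results

**Proof (of Theorem 3.1).** Choose $b>2\beta/(1-\beta)$ such that $\hat\eta=(1+b)\eta<2\lambda/(1+\lambda^2)$. In particular, $\hat\eta\lambda\le1$. We use a Lyapunov function of the type introduced in [1],

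$$
V_k=\|x_k\|^2-\beta\|x_{k-1}\|^2+b\eta^2\|v_k\|^2.
$$

Substituting $x_{k-1}=x_k+\eta v_k$ and minimizing over $v_k$ gives $V_k\ge\frac{1-\beta}{1+\beta}\|x_k\|^2$. By convexity,

$$
\|v_{k+1}\|^2\le\beta\|v_k\|^2+(1-\beta)\|g_k\|^2. \tag{7}
$$

Expanding the squares and applying (7), we obtain

$$
\begin{aligned}
\Delta V_k&=-2\eta(1-\beta)\langle x_k,g_k\rangle+\eta^2\big[(1+b)\|v_{k+1}\|^2+(\beta-b)\|v_k\|^2\big]\\
&\le\eta(1-\beta)\big[\hat\eta\|g_k\|^2-2\langle x_k,g_k\rangle\big]-\eta^2\big(b(1-\beta)-2\beta\big)\|v_k\|^2.
\end{aligned}
$$

The second part of (3) gives $\|g_k\|^2\le2\lambda\langle x_k,g_k\rangle+(1-\lambda^2)\|x_k\|^2$. By the first part, the square bracket in the last line is then at most $2-(2\lambda-\hat\eta(1+\lambda^2))\|x_k\|^2$. Since $V_k$ is a quadratic form in $(x_k,v_k)$, it follows that $V_{k+1}\le(1-\epsilon)V_k+2\eta$ for some $\epsilon=\epsilon(\eta,\beta,\lambda)\in(0,1)$. ∎

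The next lemma replaces smoothness. Its proof uses a control function for a difference of convex functions, in the sense of [10].

**Lemma A.1.** *There is a map $\Gamma$ with $\|\Gamma(x)\|\le3\|x\|$ such that, for all $x,x'$,*

$$
\langle\nabla f(x),x'-x\rangle\le f(x')-f(x)+\langle\Gamma(x')-\Gamma(x),x'-x\rangle.
$$

**Proof.** The functions $F_\pm(a,t)=\frac12(a_\pm+t_+)^2+\frac12a_\mp^2$ are convex, and $F_+-F_-=at_+$. They have the subgradients

$$
\big(a+t_+\mathbf 1_{a\ge0},\ (a_++t_+)\mathbf 1_{t\ge0}\big)\quad\text{and}\quad\big(a-t_+\mathbf 1_{a<0},\ (a_-+t_+)\mathbf 1_{t\ge0}\big).
$$

The difference of these vectors is the chain-rule gradient of $at_+$. Their sum has norm at most $3\|(a,t)\|$.

Let $H_i(x)=\sum_j(F_++F_-)(a_j,\langle w_j,\xi_i\rangle)$, and let $\Gamma_i$ be the resulting subgradient of $H_i$. Then $\|\Gamma_i(x)\|\le3\|x\|$. The linearization errors of $F_\pm$ are nonnegative, so

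$$
\begin{aligned}
|m_i(x')-m_i(x)-\langle\nabla m_i(x),x'-x\rangle|&\le H_i(x')-H_i(x)-\langle\Gamma_i(x),x'-x\rangle\\
&\le\langle\Gamma_i(x')-\Gamma_i(x),x'-x\rangle.
\end{aligned}
$$

The logistic loss is convex and $1$-Lipschitz, and the regularizer is convex. The claim therefore holds for $f_i$ and $\Gamma_i$. Average over $i$. ∎

**Proof (of Theorem 3.3).** Put $\tau=\eta\beta/(1-\beta)$, $\Gamma_k=\Gamma(x_k)$ and

$$
V_k=\|\tilde x_k\|^2+2\tau f(x_{k-1})+2\tau\eta\langle\Gamma_{k-1},v_k\rangle+\frac{4\eta^2}{1-\beta}\|v_k\|^2.
$$

We have $2|\langle\Gamma_{k-1},v_k\rangle|\le9\|x_{k-1}\|^2+\|v_k\|^2$ and $2f(x)\ge\lambda\|x\|^2\ge9\eta\|x\|^2$. Hence $V_k\ge\|\tilde x_k\|^2$. By (4),

$$
\mathbb E_k\Delta\|\tilde x_k\|^2=-2\eta\langle x_k,\nabla f(x_k)\rangle+2\tau\langle\nabla f(x_k),x_{k-1}-x_k\rangle+\eta^2\mathbb E_k\|g_k\|^2.
$$

Lemma A.1 bounds the second inner product by $f(x_{k-1})-f(x_k)+\eta\langle\Gamma_{k-1}-\Gamma_k,v_k\rangle$. Now use (3), (7), $\|g_k\|\le2\|x_k\|$ and $\Delta v_k=(1-\beta)(g_k-v_k)$:

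$$
\begin{aligned}
\mathbb E_k\Delta V_k&\le2\eta-2\eta\lambda\|x_k\|^2+\eta^2\,\mathbb E_k\big[5\|g_k\|^2+2\beta\langle\Gamma_k,g_k-v_k\rangle-4\|v_k\|^2\big]\\
&\le2\eta-2\eta\lambda\|x_k\|^2+\eta^2\big(35\|x_k\|^2-\|v_k\|^2\big)\\
&\le2\eta-\eta^2\big(\|x_k\|^2+\|v_k\|^2\big).
\end{aligned}
$$

Since $V_k\le C(1+\|x_k\|^2+\|v_k\|^2)$ for some $C=C(\eta,\beta)$, the sequence $\mathbb EV_k$ is bounded. Finally, (4) shows that $x_k$ is a fixed convex combination of $\tilde x_1,\dots,\tilde x_k$. ∎

## B Supplementary Material for Cyclic Sampling

Both constructions use two neurons in the plane, indexed by $\pm$. Neuron $\pm$ has inner weight $(p^\pm,\pm q^\pm)$ and outer weight $\pm a^\pm$. We use the coordinates $x^\pm=(p^\pm,q^\pm,a^\pm)$; the sign changes do not affect (2). Define symmetric matrices $P$ and $Q$ by

$$
P(p,q,a)=(a,0,p),\qquad Q(p,q,a)=(0,a,q).
$$

Suppose that $y\xi=(s,e)$ and that neuron $\pm$ is active on $\xi$. Its contribution to the margin, and the gradient of that contribution, are

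$$
a^\pm(\pm sp^\pm+eq^\pm)\qquad\text{and}\qquad(\pm sP+eQ)x^\pm. \tag{8}
$$

We use *main samples*, which activate both neurons, and *wall samples*, which activate at most one and control its direction.

**Lemma B.1.** *Let $K$ be symmetric, with a simple largest eigenvalue $\kappa>0$ and corresponding eigenvector $\phi_0$. Let $0\le\gamma<1$ and*

$$
\mathcal M=\begin{pmatrix}I+\eta^2K+O(\eta^3)&O(\eta)\\O(\eta^2)&\gamma I+O(\eta)\end{pmatrix}.
$$

*For small $\eta$, the matrix $\mathcal M$ has a real eigenvalue $\varrho=1+\kappa\eta^2+O(\eta^3)$ with eigenvector $(\phi_0+O(\eta),O(\eta^2))$. Moreover, $\|\mathcal M^j\|\le C\varrho^j$ with $C$ independent of $j$ and $\eta$.*

**Proof.** At $\eta=0$ the diagonal blocks have disjoint spectra. Thus $\mathcal M$ has complementary invariant subspaces within $O(\eta)$ of the two coordinate subspaces. On the second, its norm is at most $\gamma+O(\eta)<1$.

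The first is a graph $\psi=Z\phi$ with $Z(\mathcal M_{11}+\mathcal M_{12}Z)=\mathcal M_{21}+\mathcal M_{22}Z$. This equation gives $Z=O(\eta^2)$. In the coordinate $\phi$, the restriction of $\mathcal M$ is therefore $I+\eta^2K'$ with $K'=K+O(\eta)$.

The matrix $K'$ has a real eigenpair within $O(\eta)$ of $(\kappa,\phi_0)$, and an invariant complement within $O(\eta)$ of $\phi_0^\perp$. Let $\kappa_2<\kappa$ be the second eigenvalue of $K$. On that complement, $I+\eta^2K'$ has norm at most $1+\kappa_2\eta^2+O(\eta^3)\le\varrho$. All the projections involved are uniformly bounded. ∎

**Proof (of Theorem 3.2).** Put $\mu_0=(1-\varepsilon)\frac{1+\beta}{2(1-\beta)}$ and $\mu=\lambda/\eta\in[0,\mu_0]$. All constants below depend only on $\beta$ and $\varepsilon$.

*Step 1: a periodic signal.* Let $n=2N$, with $N$ to be chosen. If $\beta>0$, fix $N_0$ with $\beta^{N_0}\le1/2$. If $\beta=0$, put $N_0=0$. Define

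$$
s_1=0,\qquad s_k=1\ \ (2\le k\le N-N_0),\qquad s_k=-t\ \ (N-N_0<k\le N),\qquad s_{k+N}=-s_k.
$$

For $\beta>0$, choose $t$ so that $\sum_{k\le N}\beta^{N-k}s_k=0$. Then $0<t\le\beta^{N_0}/(1-\beta^{N_0})\le1$. Starting from $\tilde h_1=-\frac12\sum_{k\le N}s_k$ and $\nu_1=0$, let

$$
\tilde h_{k+1}=\tilde h_k+s_k,\qquad \nu_{k+1}=\beta(\nu_k+s_k),\qquad h_k=\tilde h_k-\nu_k.
$$

We have $\nu_{N+1}=0$, and all three sequences change sign under $k\mapsto k+N$. Summing $\Delta\tilde h_k^2$ over a period shows that

$$
D:=-\sum_{k=1}^ns_kh_k=\sum_{k=1}^n\big(\tfrac12s_k^2+s_k\nu_k\big).
$$

Now $|\nu_k|\le\beta/(1-\beta)$, and $\nu_k$ converges geometrically to this value along a run of ones. Thus $D/n\to\frac{1+\beta}{2(1-\beta)}$ as $N\to\infty$. Fix $N$ with $D>n\mu_0$.

*Step 2: the data.* Choose $\kappa\in(n\mu_0,D)$, then $p\in(0,1)$ and $\delta>0$ with $p^2D>\kappa+2n\delta$. Put $q=\sqrt{(\kappa+D)(1-p^2)/\kappa}$. For the $n-2$ indices $k\le n$ with $s_k\ne0$, define main samples by

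$$
e_k=-\frac{(1+p^2)(s_kh_k+\delta)}q,\qquad y_k=\operatorname{sign}s_k,\qquad y_k\xi_k=\Big(s_k\sqrt{1-\eta^2e_k^2},\ \eta e_k\Big).
$$

Let $\omega_1=(\kappa+D)p$ and $\omega_2=\kappa q-\sum e_k$. The wall samples are

$$
y_1=-1,\quad \xi_1=-\eta(\omega_1,\omega_2),\qquad y_{N+1}=1,\quad\xi_{N+1}=\eta(-\omega_1,\omega_2).
$$

All points lie in the unit disc for small $\eta$. Our choices give

$$
\omega_1p+\omega_2q=\kappa-p^2D+(1+p^2)(n-2)\delta<0,\qquad\text{and hence}\qquad \omega_2<0<\omega_1. \tag{9}
$$

*Step 3: a linear recursion.* Suppose for now that $\ell$ is replaced by $1$, that main samples activate both neurons, that sample $1$ activates only neuron $+$, and that sample $N+1$ activates only neuron $-$. By (8),

$$
-g_k^+=\big(s_kP+\eta(H_k-\mu I)+O(\eta^2)\big)x_k^+,
$$

where $H_1=\omega_1P+\omega_2Q$, $H_{N+1}=0$, and $H_k=e_kQ$ for main samples. Since $e_{k+N}=e_k$, neuron $-$ obeys exactly the same recursion shifted by $N$ steps.

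Change variables by $\tilde x_k^+=(I+\eta\tilde h_kP)\phi_k$ and $\eta d_k^+=\eta\nu_kP\phi_k+\psi_k$. Then $x_k^+=(I+\eta h_kP)\phi_k-\psi_k$, and (4) becomes

$$
\begin{aligned}
\phi_{k+1}&=\big(I+\eta^2(s_kh_kP^2+H_k-\mu I)+O(\eta^3)\big)\phi_k+O(\eta)\psi_k,\\
\psi_{k+1}&=O(\eta^2)\phi_k+(\beta I+O(\eta))\psi_k.
\end{aligned}
$$

The map over one period has the form in Lemma B.1, with $\gamma=\beta^n$ and

$$
K=-DP^2+(\kappa+D)pP+\kappa qQ-n\mu I.
$$

Direct multiplication shows that $\phi_0=(p,q,1)$ is an eigenvector of $K$ with eigenvalue $\kappa-n\mu\ge\kappa-n\mu_0>0$. The matrix $K$ is irreducible with nonnegative off-diagonal entries, and $\phi_0$ is positive. By the Perron–Frobenius theorem, this eigenvalue is simple and largest. The lemma therefore applies, uniformly in $\mu$.

Let $\bar x_k^+$ be the solution that starts at the eigenvector given by the lemma, and put $\bar x_k^-=\bar x_{k+N}^+$. With $r_k=\varrho^{(k-1)/n}$ and a single vector $\phi_*=\phi_0+O(\eta)$, we have

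$$
\bar x_k^\pm=r_k\big[(I\pm\eta h_kP)\phi_*+O(\eta^2)\big] \tag{10}
$$

uniformly in $k$. Since $\nu_1=\nu_{N+1}=0$, this solution also satisfies $\eta\bar d_1=O(\eta^2)$.

*Step 4: consistency.* Consider any point of the form (10). Main samples activate both neurons because $p>0$. By (9), each wall sample activates only its own neuron and has margin $\eta r_k^2(\omega_1p+\omega_2q+O(\eta))$. By (8), a main sample used at step $k$ has margin

$$
2\eta r_k^2\big[(1+p^2)s_kh_k+e_kq+O(\eta)\big]=-2\eta r_k^2\big[(1+p^2)\delta+O(\eta)\big].
$$

So for any fixed $C_1$ and small $\eta$, every point within $C_1\eta^2r_k$ of $\bar x_k$ has the assumed activations. Its margin on the current sample is at most $-c_1\eta r_k^2$, for a constant $c_1>0$.

*Step 5: the logistic loss.* Start the true method at any $x_1$ with $\|x_1/\Lambda-\bar x_1\|<\eta^2$, where $\Lambda$ is large. After division by $\Lambda$, its initial state $(\tilde x_1,\eta d_1)$ is within $O(\eta^2)$ of that of $\bar x$.

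Suppose that $\|x_j/\Lambda-\bar x_j\|\le C_1\eta^2r_j$ for all $j\le k$. At these steps the true and linear recursions differ only through $1-\ell(m)\le e^{-c_1\eta\Lambda^2r_j^2}$. Variation of constants and the power bound of Lemma B.1 give

$$
\|x_{k+1}/\Lambda-\bar x_{k+1}\|\le C_2r_{k+1}\Big(\eta^2+\sum_{j\ge1}e^{-c_1\eta\Lambda^2r_j^2}\Big),
$$

where $C_2\ge1$ is independent of $C_1$ once $C_1\eta^2\le1$. Take $C_1=2C_2$. Since $\varrho>1$, the series is at most $\eta^2$ for large $\Lambda$, and the induction closes.

Thus $\|x_k\|\ge\Lambda r_k$ and $f(x_k)\ge c_1\eta\Lambda^2r_k^2/n$ for all $k$. Increasing $\Lambda$ if necessary gives the stated growth. The limit of $\eta_{\rm cyc}/\lambda$ follows from Theorem 3.1 by letting $\varepsilon\to0$. ∎

## C Supplementary Material for Independent Sampling

### C.1 A Scalar Model

We first study a chain that describes the difference between the outputs of the two neurons. Fix $\alpha=256$, $J=120$ and $M=10^8$. Let $s$ equal $1$, $-1$ or $0$ with probabilities $\frac1{12},\frac1{12},\frac56$. Independently, let $b$ have density $\alpha e^{\alpha(b-M)}$ on $(-\infty,M]$. For $z>0$ and $h\in\mathbb R$, put

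$$
l=|s|\,\ell(z(b+sh)),\qquad\zeta=sl,\qquad A=\mathbb El,\qquad S=\mathbb El^2,\qquad B=\mathbb E[bl].
$$

Define $U$ by $U(0)=0$ and $U'(h)=-\mathbb E\zeta$. This function is even and convex. We have $S\le A$, $|U'|\le\min\{A,1/12\}$ and, by Cauchy–Schwarz, $U'^2\le S/12$.

The chain has states $(h,\nu)$ with $|\nu|\le\beta/(1-\beta)$, and moves to

$$
h_{\rm new}=h+(1-\beta)(\nu+\zeta),\qquad\nu_{\rm new}=\beta(\nu+\zeta). \tag{11}
$$

Thus $\tilde h=h+\nu$ increases by $\zeta$, and $|h_{\rm new}-h|\le1$. Set

$$
W=\tilde h^2+\frac{2U(h)}{1-\beta},\qquad A_0=\frac{e^{\alpha(30-M)}}{6\alpha},\qquad W_0=J^2\Big(1+\frac{A_0}{1-\beta}\Big).
$$

Let $\chi(0)=0$, and let $\chi'$ equal $3/2$ on $(-\infty,W_0]$, decrease linearly to $0$ on $[W_0,2W_0]$, and vanish afterwards.

**Lemma C.1.** *With $c_0=e^{-\alpha M}/768$, for all $\beta$, all $z$ and all states,*

$$
G:=4B-\tfrac98S+\tfrac18(1-\beta)\nu^2+\mathbb E[\chi(W_{\rm new})-\chi(W)]\ \ge\ c_0.
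$$

**Proof.** We use four estimates.

(a) $S\ge\frac1{48}e^{\alpha(\min\{|h|,M\}-M)}$. This holds because $l\ge1/2$ when $s\neq0$ and $b+sh\le0$.

(b) $B\ge tA-e^{\alpha(t-M)}/(6\alpha)$ for $t\le M$. This follows from $bl\ge tl-|s|(t-b)_+$.

(c) $B-hU'\ge-S/64$ if $|h|\le M$. Indeed, $B-hU'=\mathbb E[(b+sh)l]$. Conditionally on $s=\pm1$,

$$
\mathbb E(b+sh)_-=\alpha^{-1}\,\mathbb P(b+sh\le0)\le4\alpha^{-1}\,\mathbb El^2.
$$

(d) $hU'\le MA+8U$ if $|h|\ge M$. To see this, write

$$
U'(t)=\frac1{12}\,\mathbb E\frac{\sinh zt}{\cosh zt+\cosh zb}.
$$

Since $\mathbb P(|b|\le M)\ge1/2$, we get $\frac1{48}\tanh zt\le U'(t)\le\frac1{12}\tanh zt$ for $t\ge M$. Integrating and using the concavity of $\tanh$ gives $U(h)\ge(|h|-M)|U'(h)|/8$, which implies (d).

By (a), it suffices to show $G\ge S/16$. Convexity of $U$ gives

$$
W_{\rm new}\ge W-2hU'+Z,\qquad Z=2\tilde h(\zeta+U')+\zeta^2+2U'\zeta.
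$$

Here $\mathbb EZ=S-2U'^2\ge\frac56S$, $\mathbb EZ^2\le(8W+3)S$ and $|Z|\le3\sqrt W+2$. If $W\le W_0/2$, then $W+Z\le W_0$. If $W\ge4W_0$, then $W+Z\ge2W_0$. Between these ranges, the expected Taylor remainder of $\chi(W+Z)$ is at most $\frac3{4W_0}\mathbb EZ^2\le25S$ in absolute value. Since $0\le\chi'\le3/2$ and $hU'\ge0$, we conclude that

$$
\mathbb E[\chi(W_{\rm new})-\chi(W)]\ge-3hU'+\begin{cases}\frac54S&\text{if }W\le W_0/2,\\-25S&\text{in all cases.}\end{cases} \tag{12}
$$

We distinguish four cases.

- *$|h|\le M$ and $W\le W_0/2$.* By (12) and (c), $G\ge4(B-hU')+S/8\ge S/16$.

- *$|h|\le M$ and $A\ge A_0$.* Estimate (b) with $t=30$ gives $B\ge29A\ge29S$. Hence $G\ge B+3(B-hU')-27S\ge S$.

- *$|h|\le M$, $A<A_0$ and $W>W_0/2$.* By (a), $|h|\le30$, so $U\le30A_0$. It follows that $\tilde h^2\ge W_0/4$ and $|\nu|\ge\sqrt{W_0}/4$. Therefore $\frac18(1-\beta)\nu^2\ge J^2A_0/128\ge112S$. Now (12) and (c) give $G\ge S$.

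- *$|h|>M$.* Here $A\ge1/24$, so (b) with $t=M$ gives $B\ge(M-1)A$. If $U\le3J^2$, then (d) yields $4B-3hU'\ge(M-4)/24-72J^2\ge28$, and (12) gives $G\ge S$. If $U>3J^2$, then $U(h_{\rm new})\ge2J^2$. Both $W$ and $W_{\rm new}$ are then at least $2W_0$, and $G\ge4B-\frac98S\ge S$. ∎

### C.2 Realization by a Network

Fix $\beta$. We choose a small $\delta=\delta(\beta)$ with $1/\delta$ an integer, and then take $\eta$ small in terms of $\beta$, $\delta$ and $r$. Constants in $O(\cdot)$ depend only on $\beta$, while those in $O_\delta(\cdot)$ may also depend on $\delta$. We write $o(1)$ for a quantity that can be made uniformly small by choosing $\delta$ and $\eta$ in this order. Let $c=c_0/4$, $\mu=\lambda/\eta\le c$ and $\omega=18M$.

The dataset has $n=12/\delta$ points. For $1\le i\le1/\delta$ and $s=\pm1$, it contains the main sample given by

$$
b_i=M+\frac{\log(i\delta)}\alpha,\qquad e_i=\frac{2b_i}\delta,\qquad y=s,\qquad y\xi=\Big(s\sqrt{1-\eta^2e_i^2},\ \eta e_i\Big).
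$$

For each sign, it also contains $5/\delta$ copies of the wall sample with $y=\mp1$ and $y\xi=\eta\omega(\pm1,-1/\delta)$. Note that $|b_i|\le M+\log(1/\delta)$, so $\sqrt\delta\,|b_i|=o(1)$.

From now on, $(p^\pm,q^\pm,a^\pm)$ are the coordinates of the *look-ahead* point $\tilde x$. For $u^\pm=p^\pm+a^\pm>0$, define $R>0$ and the following ratios:

$$
\begin{aligned}
4R^2&=u^+u^-+(q^+)^2+(q^-)^2, & \Xi&=\frac{a^+p^+-a^-p^-}{4R^2},\\
X^\pm&=\frac{q^\pm}{\delta R}, & Y^\pm&=\frac{(p^\pm)^2+(q^\pm)^2-(a^\pm)^2}{R^2}.
\end{aligned}
$$

They measure the size of the network, the difference of the outputs, the directions of the neurons and the imbalance of the layers. The numerator of $Y^\pm$ is the conserved quantity of gradient flow from [5]. For $j=1,2$, let $\Omega_j$ be the open cone

$$
u^\pm>0,\qquad|\Xi|<j\delta,\qquad|Y^\pm|<j\delta,\qquad|X^\pm-1|<j\sqrt\delta.
$$

We take $\mathcal C=\Omega_1$, which contains the point $x^+=x^-=(1,\delta,1)$.

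In $\Omega_2$, both $p^\pm/R$ and $a^\pm/R$ equal $1+O(\delta)$. To check this, scale to $R=1$. Then $u^+u^-=4+O(\delta^2)$ and $p^\pm-a^\pm=O(\delta)/u^\pm=O(\delta)u^\mp$. Since $4ap=u^2-(p-a)^2$, we get

$$
16\,\Xi=(1+O(\delta^2))(u^+)^2-(1+O(\delta^2))(u^-)^2.
$$

This forces $u^\pm=2+O(\delta)$, and the claim follows.

If step $k$ uses the main sample $(s,i)$, with margin $m$, put $b_{(k)}=b_i$, $l_k=\ell(m)$ and $\zeta_k=sl_k$. On wall steps these three quantities are zero. Put $l_k^\pm=\ell(m)$ if wall $\pm$ is drawn and activates neuron $\pm$, and $l_k^\pm=0$ otherwise. Finally, let $\nu_1=0$ and

$$
\nu_{k+1}=\beta(\nu_k+\zeta_k),\qquad h_k=\Xi_k/\eta-\nu_k,\qquad\gamma_k=4b_{(k)}l_k-\zeta_k^2-2\zeta_k\nu_k.
$$

**Lemma C.2.** *Suppose that $\tilde x_1,\dots,\tilde x_k\in\Omega_2$. Then the main sample $(s,i)$ has margin $4\eta R_k^2(b_i+sh_k+o(1))$ at $x_k$, and*

$$
\Delta\log R_k^2=\eta^2\big[\gamma_k-2\mu+o(1)\big], \tag{13}
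$$

$$
\Delta X_k^\pm=\eta^2\delta^{-2}\big[2b_{(k)}l_k-\omega l_k^\pm+o(1)\big], \tag{14}
$$

$$
\Delta Y_k^\pm=-\eta^2\big[4b_{(k)}l_kY_k^\pm+\delta\,o(1)\big], \tag{15}
$$

$$
\Delta\Xi_k=\eta\sigma_k\zeta_k+O_\delta(\eta^2), \tag{16}
$$

*where $\sigma_k=1+O(\delta)$ is determined before the $k$-th draw. If $X_k^\pm\le1-\sqrt\delta/4$, then $l_k^\pm=0$. If $X_k^\pm\ge1+\sqrt\delta/4$ and wall $\pm$ is drawn, then $l_k^\pm\ge1/2$.*

**Proof.** Let $\epsilon_j=\max_\pm\|d_j^\pm\mp\nu_jP\tilde x_j^\pm\|/R_j$, so that $\epsilon_1=0$. If $\epsilon_j\le1$, then $x_j=\tilde x_j+O(\eta R_j)$, and main samples activate both neurons. By (8), $-g_j^\pm=\pm\zeta_jP\tilde x_j^\pm+O_\delta(\eta R_j)$. Then (4) gives $\epsilon_{j+1}\le\beta\epsilon_j+O_\delta(\eta)$. By induction $\epsilon_k=O_\delta(\eta)$, that is,

$$
x_k^\pm=(I\mp\eta\nu_kP)\tilde x_k^\pm+O_\delta(\eta^2R_k). \tag{17}
$$

Put $\sigma_k=\sum_\pm\big((p^\pm)^2+(a^\pm)^2\big)/(4R^2)$. Substituting (17) in (8), the margin of a main sample is

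$$
4\eta R^2\Big[s\big(\Xi/\eta-\sigma_k\nu_k\big)+b_i\sum_\pm\frac{a^\pm X^\pm}{2R}+O_\delta(\eta)\Big],
$$

which has the stated form. Wall $\pm$ never activates the other neuron, and its margin is nonpositive. It activates its own neuron exactly when $X^\pm\ge p^\pm/R+O_\delta(\eta)$. This proves the statements about $l_k^\pm$.

Dropping the index $k$, equations (4), (8) and (17) give

$$
\Delta\tilde x^\pm=\Big[\pm\eta\zeta P+\eta^2\Big(\frac{2bl-\omega l^\pm}{\delta}Q+\omega l^\pm P-\zeta\nu P^2-\mu I\Big)\Big]\tilde x^\pm+O_\delta(\eta^3R). \tag{18}
$$

Scale to $R=1$. The first-order term multiplies $u^\pm$ by $1\pm\eta\zeta$ and leaves $q^\pm$ fixed. Therefore

$$
\begin{aligned}
\frac{\Delta(4R^2)}{\eta^2}={}&-(\zeta^2+2\zeta\nu)u^+u^--8\mu\\
&+\sum_\pm\Big[(2bl-\omega l^\pm)X^\pm(u^\mp+2a^\pm)+\omega l^\pm u^+u^-\Big]+O_\delta(\eta).
\end{aligned}
$$

Both $u^+u^-$ and $X^\pm(u^\mp+2a^\pm)$ equal $4+O(\sqrt\delta)$. The wall terms cancel up to $o(1)$, and (13) follows. The $q$-coordinate of (18) then gives (14).

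The gradient of $p^2+q^2-a^2$ is orthogonal to $P\tilde x^\pm$ and to $Q\tilde x^\pm$. The numerator of $Y^\pm$ therefore changes by

$$
-\eta^2\big[(\zeta^2+2\zeta\nu)\big(Y^\pm-(\delta X^\pm)^2\big)+2\mu Y^\pm\big]+O_\delta(\eta^3).
$$

Together with (13) and $|Y^\pm|<2\delta$, this gives (15). Finally, $\Delta(a^\pm p^\pm)=\pm\eta\zeta((p^\pm)^2+(a^\pm)^2)+O_\delta(\eta^2)$, which gives (16). ∎

Divide time into blocks of $T=\lceil\eta^{-3/2}\rceil$ steps.

**Lemma C.3.** *Suppose that a block starts in $\Omega_1$ with $R\ge R_1\ge r/3$, and that all earlier look-ahead points lie in $\Omega_2$. With conditional probability at least $1-e^{-\eta^{-1/4}}$, the block stays in $\Omega_2$, ends in $\Omega_1$, and increases $\log R^2$ by at least $c\eta^2T$.*

**Proof.** Use the scalar model with $z$ equal to the value of $4\eta R^2$ at the start of the block. Write $\chi_k=\chi(W(h_k,\nu_k))$. As a function of $(h,\nu)$, $\chi\circ W$ is bounded and Lipschitz, with constants depending only on $\beta$.

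Consider six sequences: $\Delta\Xi_k/\eta$, $\gamma_k$, $\Delta\chi_k$, $\Delta\nu_k^2$, and the indicators of drawing each wall. Stop them at the first exit from $\Omega_2$. Their terms are $O_\delta(1)$. After subtracting conditional means, the maximal Azuma inequality bounds all their partial sums in the block by $\eta^{-0.9}$, except with probability

$$
12\exp\big(-\eta^{-0.3}/O_\delta(1)\big)\le e^{-\eta^{-1/4}}.
$$

We work on the event that these bounds hold.

*Step 1: the block stays in $\Omega_2$.* By (13)–(15), the variables $\log R$, $X^\pm$ and $Y^\pm$ move by $O_\delta(\sqrt\eta)$ before the exit. So only $\Xi$ can cause an exit, and $R_k\ge r/6$.

If $\Xi_k\ge\delta/2$, Lemma C.2 gives $sm\ge\delta r^2/36$ for every main sample. Thus $\mathbb E_k\zeta_k\le-c_1$ for some $c_1=c_1(\delta,r)>0$, and (16) gives $\mathbb E_k\Delta\Xi_k\le-c_1\eta/2$. Over $j$ consecutive such steps, $\Xi$ increases by at most $2\eta^{0.1}-c_1\eta j/2$. Since $\eta T\to\infty$, such a run cannot fill the block. The same reasoning applies to $-\Xi$. Hence $|\Xi|<2\delta$ throughout the block, and $|\Xi|\le\delta/2+O(\eta^{0.1})<\delta$ at its end.

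*Step 2: comparison with the scalar model.* Couple $b=M+\alpha^{-1}\log\upsilon$ with $i=\lceil\upsilon/\delta\rceil$, where $\upsilon$ is uniform on $(0,1)$. Then $\mathbb E|b-b_i|=o(1)$. Since $\ell$ is monotone with values in $[0,1]$ and $b$ has density at most $\alpha$,

$$
\mathbb E\big[\ell(z(b+t-\epsilon))-\ell(z(b+t+\epsilon))\big]\le2\alpha\epsilon\qquad\text{for all }z,\epsilon>0\text{ and }t\in\mathbb R.
$$

Moreover, $4\eta R_k^2/z=1+o(1)$ and $\sup_t|\ell((1+\epsilon)t)-\ell(t)|=O(|\epsilon|)$ for small $\epsilon$. By the margin formula in Lemma C.2, the variables $\zeta_k$ and $b_{(k)}l_k$ are therefore within $o(1)$ in conditional $L^1$ of their scalar counterparts at $h_k$. For the second variable we also use Cauchy–Schwarz and $\mathbb Eb^2<\infty$.

By (16), the pair $(h_k,\nu_k)$ follows (11), driven by $\zeta_k$, up to an error $o(1)$ per step. So the conditional means of $\gamma_k$, $\Delta\chi_k$ and $\Delta\nu_k^2$ agree with those of the scalar model up to $o(1)$.

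*Step 3: growth.* Write $\operatorname{av}$ for the average over the block. The sums of $\Delta\chi_k$ and $\Delta\nu_k^2$ telescope to $O(1)$. The Azuma bounds, Step 2 and Lemma C.1 give

$$
\begin{aligned}
\operatorname{av}\gamma&=\operatorname{av}(4B-S+2\nu U')+o(1),\\
\operatorname{av}\big(4B-\tfrac98S+\tfrac18(1-\beta)\nu^2\big)&\ge c_0-o(1),\\
(1-\beta^2)\operatorname{av}\nu^2&=\beta^2\operatorname{av}(S-2\nu U')+o(1).
\end{aligned}
$$

After the first step of the block, $(1-\beta)\nu_k=\beta(h_k-h_{k-1})+o(1)$. By convexity,

$$
(1-\beta)\nu_kU'(h_k)\ge\beta\big(U(h_k)-U(h_{k-1})\big)-o(1).
$$

Since $0\le U(h_k)\le|h_k|=O(1/\eta)$ and $\eta T\to\infty$, summation gives $\operatorname{av}(\nu U')\ge-o(1)$. The third relation then yields $(1-\beta)\operatorname{av}\nu^2\le\operatorname{av}S+o(1)$. The first two now give

$$
\operatorname{av}\gamma\ge c_0-o(1). \tag{19}
$$

As $2\mu\le c_0/2$, equation (13) proves the claimed growth.

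*Step 4: the block ends in $\Omega_1$.* We have $\zeta_k^2+2\zeta_k\nu_k\ge\Delta\nu_k^2$. So (19) implies $\operatorname{av}(b_{(k)}l_k)\ge c_0/5$.

If $X^\pm$ starts within $\sqrt\delta/2$ of $1$, it ends within $\sqrt\delta$ of $1$, because it moves by $O_\delta(\sqrt\eta)$. If it starts below this range, then $l_k^\pm=0$ throughout the block, and its total change is positive by (14). If it starts above the range, then $\operatorname{av}l^\pm\ge1/6$, since each wall is drawn with frequency $5/12+o(1)$. Its total change is then negative, because $2b_{(k)}l_k\le2M$ and $\omega/6=3M$. In each case $|X^\pm-1|<\sqrt\delta$ at the end.

Likewise, if $|Y^\pm|\le\delta/2$ initially, then $|Y^\pm|<\delta$ at the end. Otherwise, (15) shows that its total change is

$$
-\eta^2T\big[4Y^\pm_{\rm start}\operatorname{av}(b_{(k)}l_k)+\delta\,o(1)\big].
$$

This has the opposite sign to $Y^\pm_{\rm start}$ and has size $O_\delta(\sqrt\eta)$, so $|Y^\pm|$ decreases. ∎

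### C.3 Proofs of the Divergence Theorems

**Proof (of Theorem 3.4).** We have $\tilde x_1=x_1\in\Omega_1$. As long as the look-ahead points stay in $\Omega_2$, (17) gives $\|x_k\|^2=(4+o(1))R_k^2$. In particular, $R_1\ge r/3$.

Apply Lemma C.3 to successive blocks. The first $k$ iterates involve at most $k$ blocks, and $\log R$ varies by $o(1)$ within each block. This proves the first part of (6). For small $\eta$ we have $1-e^{-\eta^{-1/4}}\ge e^{-c\eta^2/4}$, which gives the second part. Taking $r=1$ and $\eta=\lambda/c$ proves the upper bound on $\eta_{\rm iid}$. The lower bound is Theorem 3.3. ∎

**Proof (of Theorem 4.1).** Repeat Section C.2 with $\mu=0$ and $r=1$. The penalty adds to $g_k$ a vector of norm at most $\sqrt6\,\lambda\le\sqrt6\,\eta^2\|x_1\|$. While $R_k\ge R_1/2$, this is $O(\eta^2R_k)$, so it is absorbed by the remainders in (17) and (18), uniformly in $\lambda$.

The condition $R_k\ge R_1/2$ persists by induction, because each block starts with $R\ge R_1$ and changes $\log R$ by $O_\delta(\sqrt\eta)$. Lemmas C.2 and C.3 therefore remain valid, and (6) follows as above. Finally, $f(x)\ge\lambda\|x\|$. ∎
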